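# Universality of quantum models with shallow trainable blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schuld, Sweke and Meyer proved that quantum models with a single encoding layer are universal function approximators when the trainable blocks and the observable are arbitrary. They asked what remains true at constant, logarithmic or polynomial depth. We answer this question for Pauli encodings and two-qubit gates. One layer of nearest-neighbour gates in each block already gives universality, with a fixed product observable multiplied by a scalar gain. If depth and gain are both bounded, universality fails for any number of qubits, even when all qubits are measured. On a $k$-dimensional lattice we determine the trade-off between these regimes. At depth $D$ and gain $B$, the highest frequency that can be fitted at unit amplitude is $\Theta(D^k\log B)$. The optimal error for $s$-Hölder targets is $(D^k\log B)^{-s}$ up to logarithmic factors, for any fixed number of input features.

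---

A variational quantum model encodes an input $\boldsymbol x\in\mathbb R^N$ into a circuit, surrounds the encoding with trainable gates, and returns an expectation value. The result is a Fourier sum whose frequencies are set by the encoding [1, 2]. The main theorem of Schuld, Sweke and Meyer [1] states that these sums approximate every $g\in L_2([0,2\pi]^N)$, even with one encoding layer. Its proof writes the Fourier coefficients of $g$ into the entries of an arbitrary global observable, whose measurement may take exponential depth. Universality with depth-restricted blocks is posed there as an open problem.

The problem is not settled by a light-cone argument. If all qubits are measured, for instance through their parity, a constant-depth model on $n$ qubits can contain frequencies up to $n$ and depend on order $n$ parameters. Neither the spectrum nor the parameter count obstructs universality as $n$ grows.

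We show that the answer depends on the *gain*, the scalar that multiplies the measured product observable. First, we bound how often a shallow model can oscillate, independently of its number of qubits (Theorem 1). This rules out universality at bounded depth and gain. Second, we strengthen the theorem of Ref. [1] for the Pauli encoding: each trainable block can be a single layer of gates on a line, and the observable can be fixed up to its gain (Theorem 3). Finally, we prove upper and lower bounds on the approximation error at every depth and gain, which on lattices match up to a logarithmic factor (Theorem 4).

Several lines of work are related to ours. The theorem of Ref. [1] has been extended to uniform and Sobolev norms [3], and to deep circuits on a single qubit [4–6]. Goto et al. [7] obtain universality from simple feature maps by training a linear combination of many observables. Explicit rates appear in Refs. [8–10]. In particular, Yu et al. [8] reach error $\epsilon$ on $s$-Hölder functions, outside a small set, with few qubits and depth about $\epsilon^{-N/s}$. The lower bounds of Refs. [11, 12] count gates or parameters, so they do not constrain depth when the width is free. The bounds on Fourier coefficients in Refs. [13–15] concern random circuits or weaken as qubits are added. Unbounded fan-out gates [16] or measurements with feedforward [17] implement any unitary in constant depth, but neither resource is allowed here.

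We also use several earlier ideas. Post-selection was used to remove depth by Terhal and DiVincenzo [18], and parallel quantum signal processing [19] trades depth for an exponential sampling overhead. Our lower bound starts from tools developed for classical simulation. These are the reduction of a squared mean value to an output probability, its approximation by polynomials [20], and the concentration of peaked shallow circuits on low Hamming weight [21].

Section I defines the models. Section II studies the frequencies they can fit, and Section III states the universality results. Section IV discusses practical consequences. Full proofs are in the appendices.

## I. Quantum models with a depth budget

We consider the single-layer model of Ref. [1],
$$
f(\boldsymbol x)=\langle0|U^\dagger(\boldsymbol x)\,M\,U(\boldsymbol x)|0\rangle,\qquad U(\boldsymbol x)=W^{(2)}S(\boldsymbol x)W^{(1)},\tag{1}
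$$
with the parallel Pauli encoding $S(\boldsymbol x)=\bigotimes_{j=1}^n e^{-ix_{l(j)}Z_j/2}$. Qubit $j$ receives the feature $x_{l(j)}$ once, without pre-processing. The assignment $l(j)$ is part of the design. Idle qubits can be added so that all features are encoded equally often, as in Ref. [1].

The model has *depth* $D\ge1$ if each of $W^{(1)}$ and $W^{(2)}$ consists of $D$ layers of disjoint one- and two-qubit gates. In the *lattice* setting, the qubits occupy sites of $\mathbb Z^k$ and gates join nearest neighbours. In the *unrestricted* setting, gates join any two qubits. To treat both at once, put
$$
\kappa_-=\kappa_+=D^k\quad\text{(lattice)},\qquad\quad \kappa_-=2^{D/2},\quad\kappa_+=2^{13D}\quad\text{(unrestricted)}.
$$

A depth restriction is only meaningful if deep circuits cannot be hidden elsewhere. An arbitrary encoding Hamiltonian could hide one in its eigenbasis, which is why we fix the encoding. An arbitrary observable could absorb $W^{(2)}$, so we take
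$$
M=b\,\mathbb 1+\beta\,P_1\otimes\cdots\otimes P_n,\qquad P_j=P_j^\dagger,\quad\|P_j\|\le1,\tag{2}
$$
with real $b$ and $\beta$. This includes Pauli strings of any weight and the projector onto $|0\cdots0\rangle$. We call $|\beta|$ the *gain*. Sums of such observables are treated in Corollary 2(c).

For $B\ge2$, let $\mathcal F(D,B)$ be the set of functions (1) of depth $D$ and gain at most $B$, with any bias $b$ and **any number of qubits**.

All target functions are real. The norm $\|\cdot\|_2$ refers to the uniform probability measure on $[0,2\pi]^N$, and $\log$ has base two. The degree of a trigonometric polynomial is its largest degree in any one variable. The letters $c,C$ denote positive constants that may change between occurrences and never depend on $D$, $B$ or $n$.

## II. The expressivity of shallow quantum models

### A. A chain of two-qubit gates can produce any frequency

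Place $n$ qubits on a line. Up to a global phase, the encoding acts on qubit $j$ as
$$
\Delta_j=\operatorname{diag}(1,e^{i\theta_j}),\qquad\theta_j=\pm x_{l(j)}.
$$
The minus sign is obtained by conjugating with $X$, which the adjacent gates can absorb.

For $j=0,\dots,n$, call $\{j,j+1\}\cap\{1,\dots,n\}$ the $j$th *bond*, and choose a unit vector $T_j$ on its qubits. The odd bonds partition the qubits, and so do the even bonds. Let $W^{(1)}$ prepare $T_j$ on every odd bond. Let $W^{(2)}$ apply, on every even bond, a unitary whose first row is $T_j$. Both blocks have depth one, and up to a global phase
$$
\langle0|U(\boldsymbol x)|0\rangle=\sum_{\boldsymbol z\in\{0,1\}^n}T_0(z_1)\,T_1(z_1,z_2)\cdots T_n(z_n)\,e^{i\sum_jz_j\theta_j}.\tag{3}
$$

Greater depth allows larger steps $\theta_j$. Make each qubit of the chain the *root* of a register of $\nu\le\ell$ qubits. Copy its basis value into the register with a tree of CNOT gates before the encoding, and undo the copying afterwards. The root then acquires the phase $\theta_j=\pm\nu x_l$, and the other qubits return to $|0\rangle$.

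With unrestricted gates, each block now has depth at most $\log\ell+2$. On a lattice, place the registers in a row of cubes of side $\lceil\ell^{1/k}\rceil$, fill unused sites with idle qubits, and implement the bond gates using swaps. The depth is $O(\ell^{1/k})$. Thus at every depth $D$ we can use an integer step size
$$
c\kappa_-\le\ell\le\kappa_-,\tag{4}
$$
taking $\ell=1$ when $D$ is small.

Now write a non-zero frequency $\boldsymbol\omega\in\mathbb Z^N$ as a sum of $m$ such steps, and use a chain of $m$ roots. Choose every $T_j$ proportional to $|0\cdots0\rangle+\tau|1\cdots1\rangle$ with $\tau\ge0$, and give the second term of $T_0$ an extra phase $e^{i\varphi}$. Only the two constant strings contribute to Eq. (3). The all-zero outcome therefore has probability
$$
(1+\tau^2)^{-(m+1)}\left|1+\tau^{m+1}e^{i(\boldsymbol\omega\cdot\boldsymbol x+\varphi)}\right|^2.\tag{5}
$$
For $\tau=1$ this equals $2^{-m}\bigl(1+\cos(\boldsymbol\omega\cdot\boldsymbol x+\varphi)\bigr)$. In particular, $\cos(Kx_1)$ is realised exactly with gain $2^{\lceil K/\ell\rceil}$.

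### B. Additional qubits cannot replace depth

The exponential gain in this example is unavoidable. The reason is the following bound on the variation that a model can accumulate within a band of output values.

**Theorem 1.** *Let $f\in\mathcal F(D,B)$, and let $I$ be an interval of length $0<\delta\le2B$. For every feature $l$ and all values of the other features,*
$$
\int_0^{2\pi}\mathbf 1[f(\boldsymbol x)\in I]\,\left|\frac{\partial f}{\partial x_l}\right|dx_l\;\le\;C\kappa_+\,\delta\,\log\frac{4B}{\delta}.\tag{6}
$$
*The constant depends only on $k$ in the lattice setting and is absolute in the unrestricted setting.*

In particular, $f$ crosses the band $I$ at most $C\kappa_+\log(4B/\delta)$ times along any coordinate. A pointwise bound on the derivative cannot hold uniformly in $n$: the function $\cos^n x$ is a parity expectation of a product state, and its largest slope is of order $\sqrt n$.

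The proof is in Appendix A, and its outline is as follows. The square of the product expectation value is the probability $p$ that an auxiliary shallow circuit outputs only zeros. We expand $p$ in trigonometric polynomials of increasing degree, whose sizes decay geometrically with prefactor $1/p$. Wherever $p$ is not tiny, it therefore oscillates like a polynomial of low degree. A dyadic decomposition shows that the remaining region contributes little variation.

**Corollary 2.** *Let $K\ge1$ be an integer.*

*(a) If $K\le c\kappa_-\log B$, then $\cos(Kx_1)\in\mathcal F(D,B)$.*

*(b) If $0<A\le1$ and some $f\in\mathcal F(D,B)$ satisfies $\|f-A\cos(Kx_1)\|_2\le A/10$, then $K\le C\kappa_+\log(B/A)$.*

*(c) Suppose that a depth-$D$ model has the observable $M=b\mathbb 1+\sum_t\beta_tP^{(t)}$, where each $P^{(t)}$ is a product as in Eq. (2) and $\sum_t|\beta_t|\le B$. Then its Fourier coefficients satisfy $|c_{\boldsymbol\omega}|\le C\kappa_+B/\|\boldsymbol\omega\|_\infty$ for $\boldsymbol\omega\ne0$.*

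The proof is in Appendix B. By (a) and (b), the highest frequency that a lattice model can fit at unit amplitude is $\Theta(D^k\log B)$. By (c), bounded-depth models also fail to be universal for arbitrary observables whose Pauli coefficients have bounded $\ell_1$ norm. Their $L_2$ distance from $\cos(Kx_1)$ is at least $\tfrac12-C\kappa_+B/K$.

## III. Shallow quantum models are universal if the gain can grow

Ref. [1] places no bound on the norm of the observable. If we retain only this freedom, its theorem holds with one layer of gates per block.

**Theorem 3.** *Let $u$ be a real trigonometric polynomial in $N$ variables of degree at most $K\ge1$. There is a model (1) of depth $D=1$ on a line of $n\le2(2K+1)^N$ qubits, with observable*
$$
M=\beta\,|0\rangle\langle0|^{\otimes(n-1)}\otimes Z,\qquad0\le\beta\le3^n\|u\|_\infty,
$$
*such that $f=u$. Consequently, for every $g\in L_2([0,2\pi]^N)$ and every $\epsilon>0$, some model of this form satisfies $\|f-g\|_2\le\epsilon$. For continuous periodic $g$, the approximation can be made uniform.*

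The proof, in Appendix C, lets the chain of Section II A follow a walk through the frequency lattice. Each bond adds one Fourier coefficient, as in Horner's rule.

To quantify the resources needed for a given accuracy, fix $s>0$. The Hölder norm $\|g\|_{C^s}$ controls the derivatives up to order $\lceil s\rceil-1$, together with the Hölder seminorms of exponent $s-\lceil s\rceil+1$ of the highest ones. Let $\mathcal G_s$ consist of the functions that are $2\pi$-periodic in each variable, with $\|g\|_\infty\le1/2$ and $\|g\|_{C^s}\le H$, where $H>0$ is fixed. Define the worst-case error
$$
\mathcal E_q(D,B)=\sup_{g\in\mathcal G_s}\ \inf_{f\in\mathcal F(D,B)}\|f-g\|_q.
$$

**Theorem 4.** *Put $Q_\pm=\kappa_\pm\log(\kappa_\pm B)$. For all $D\ge1$ and $B\ge2$,*
$$
c\,Q_+^{-s}\;\le\;\mathcal E_2(D,B)\;\le\;\mathcal E_\infty(D,B)\;\le\;C\left(\frac{Q_-}{\log(2Q_-)}\right)^{-s},\tag{7}
$$
*with constants depending only on $N,s,H$ and the lattice dimension. On a lattice, $Q_+=Q_-=\Theta\bigl(D^k\log(DB)\bigr)$.*

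*Moreover, uniform error $C\kappa_-^{-s}$ is attained on $\operatorname{poly}(\kappa_-)$ qubits with the observable $M=2\Pi-\mathbb 1$. Here $\Pi$ projects a set of qubits, chosen independently of $g$, onto $|0\cdots0\rangle$. In particular, $\|M\|=1$.*

The lower bound follows from Corollary 2(b). The upper bound uses many small independent circuits. A product measurement multiplies their outputs, and when each output is close to one, this adds their small deviations. The terms of an expansion of $g$ can therefore be summed without any communication between the circuits, so their number affects the width and not the depth. At small gain the terms are Fejér kernels, and at large gain they are the single frequencies of Eq. (5). Appendix D gives the details.

For error $\epsilon\to0$ on $\mathcal G_s$, Theorem 4 yields the following requirements, with constant factors suppressed.

| Regime | Resource | Necessary | Sufficient |
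|---|---|---|---|
| Fixed gain, unrestricted gates | $D$ | $\log(1/\epsilon)$ | $\log(1/\epsilon)$ |
| Fixed gain, lattice | $D^k$ | $\epsilon^{-1/s}/\log(1/\epsilon)$ | $\epsilon^{-1/s}$ |
| Fixed depth, either setting | $\log B$ | $\epsilon^{-1/s}$ | $\epsilon^{-1/s}\log(1/\epsilon)$ |

We also obtain a criterion for universality. A family $\bigcup_i\mathcal F(D_i,B_i)$ approximates in $L_2$ every measurable $g$ with $|g|\le1/2$ **if and only if the depths $D_i$ or the gains $B_i$ are unbounded**. Sufficiency follows by smoothing $g$ and applying Theorem 4. Necessity is Corollary 2(b) with $A=1/2$.

## IV. Practical implications for model design

*1.* The spectrum of the encoding can greatly overstate what a shallow model can learn. On a lattice, no number of parallel repetitions allows a unit-amplitude fit at frequencies beyond order $D^k\log B$.

*2.* A universality claim should state its output scaling. The usual bound on the number of shots needed for accuracy $\epsilon$ is of order $B^2/\epsilon^2$. Theorem 3 is therefore a statement about expressivity and does not give an efficient algorithm. Theorem 4 shows that an exponentially large gain is necessary at constant depth.

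*3.* A trainable observable is unnecessary. A fixed observable of norm one reaches error $\epsilon$ with $\operatorname{poly}(1/\epsilon)$ qubits, at depth $O(\log(1/\epsilon))$ with unrestricted gates and $O(\epsilon^{-1/s})$ on a line.

*4.* With a global measurement, the number of features does not enter the exponent of the depth. It still enters the constants and the number of qubits.

## V. Conclusion

For the parallel Pauli encoding, the depth question of Ref. [1] has the following answer. Depth one suffices if the product observable can be rescaled freely, and no constant depth suffices at bounded gain. At bounded gain, the depth needed on Hölder classes is logarithmic in $1/\epsilon$ with unrestricted gates and polynomial in $1/\epsilon$ on lattices, where we have determined the exponent.

Two quantitative gaps remain. The lattice bounds in Eq. (7) differ by a factor $\log^s(2Q_-)$. For unrestricted gates, we have not determined the best constant in the exponent of $\kappa_\pm$. Our results also leave open whether the approximating circuits can be found by training.

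## References

[1] M. Schuld, R. Sweke and J. J. Meyer, *The effect of data encoding on the expressive power of variational quantum machine learning models*, Phys. Rev. A **103**, 032430 (2021).

[2] F. J. Gil Vidal and D. O. Theis, *Input redundancy for parameterized quantum circuits*, Front. Phys. **8**, 297 (2020).

[3] A. Manzano, D. Dechant, J. Tura and V. Dunjko, *Approximation and generalization capacities of parametrized quantum circuits for functions in Sobolev spaces*, Quantum **9**, 1658 (2025).

[4] A. Pérez-Salinas et al., *One qubit as a universal approximant*, Phys. Rev. A **104**, 012405 (2021).

[5] Z. Yu, H. Yao, M. Li and X. Wang, *Power and limitations of single-qubit native quantum neural networks*, NeurIPS (2022).

[6] A. Pérez-Salinas, M. Yaghubi Rad, A. Barthe and V. Dunjko, *Universal approximation of continuous functions with minimal quantum circuits*, arXiv:2411.19152.

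[7] T. Goto, Q. H. Tran and K. Nakajima, *Universal approximation property of quantum machine learning models in quantum-enhanced feature spaces*, Phys. Rev. Lett. **127**, 090506 (2021).

[8] Z. Yu et al., *Non-asymptotic approximation error bounds of parameterized quantum circuits*, NeurIPS (2024), arXiv:2310.07528.

[9] A. Neufeld, P. Schmocker and V. K. Tran, *Approximation rates of quantum neural networks for periodic functions via Jackson's inequality*, arXiv:2511.16149.

[10] J. Tang, J. Zhang and X. Sun, *SAQNN: Spectral adaptive quantum neural network as a universal approximator*, arXiv:2602.09718.

[11] H. Zhao et al., *Learning quantum states and unitaries of bounded gate complexity*, arXiv:2310.19882.

[12] S. Senge, *LAIF: Autoresearch for the rest of us*, arXiv:2612.01141, Sec. 10.30.2.

[13] H. Mhiri et al., *Constrained and vanishing expressivity of quantum Fourier models*, Quantum **9**, 1847 (2025).

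[14] A. Barthe and A. Pérez-Salinas, *Gradients and frequency profiles of quantum re-uploading models*, Quantum **8**, 1523 (2024).

[15] P. Sulimov and C. Lehmann, *Hidden selection rules and amplitude ceilings in quantum Fourier models*, arXiv:2611.01314.

[16] B. Nehoran, J. Slote and H. Yuen, *All unitaries have constant depth quantum circuits*, arXiv:2609.40351.

[17] C. Cao, *Mid-circuit measurements and feedforward implement every unitary exactly in constant depth*, arXiv:2610.06551.

[18] B. M. Terhal and D. P. DiVincenzo, *Adaptive quantum computation, constant depth quantum circuits and Arthur–Merlin games*, Quantum Inf. Comput. **4**, 134 (2004).

[19] J. M. Martyn, Z. M. Rossi, K. Z. Cheng, Y. Liu and I. L. Chuang, *Parallel quantum signal processing via polynomial factorization*, arXiv:2409.19043.

[20] S. Bravyi, D. Gosset and R. Movassagh, *Classical algorithms for quantum mean values*, arXiv:1909.11485.

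[21] S. Bravyi, D. Gosset and Y. Liu, *Classical simulation of peaked shallow quantum circuits*, arXiv:2309.08405.

[22] S. Janson, *Large deviations for sums of partly dependent random variables*, Random Struct. Algorithms **24**, 234 (2004).

[23] A. F. Timan, *Theory of Approximation of Functions of a Real Variable* (Pergamon, 1963), Ch. V.

## Appendix A: Proof of the variation bound

Fix all features except $x=x_l$. After rescaling $P_1$, we may write $f=b+Ba$, where
$$
a(x)=\langle0|U^\dagger(P_1\otimes\cdots\otimes P_n)U|0\rangle\in[-1,1].
$$
To prove Theorem 1 it suffices to show, for every interval $I$ of length $0<\delta\le2$, that
$$
\int_{\{a\in I\}}|a'|\,dx\le C\kappa_+\,\delta\log(4/\delta).\tag{A1}
$$

**Step 1: an auxiliary circuit.** Following Refs. [20, 21], attach an ancilla in the state $|0\rangle$ to each qubit, and call the pair a *site*. The operator
$$
\tilde P_j=P_j\otimes Z+\sqrt{\mathbb 1-P_j^2}\otimes X
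$$
is unitary, and its ancilla-$|0\rangle$ block is $P_j$. Put $V=U^\dagger\bigl(\bigotimes_j\tilde P_j\bigr)U$, so that $a=\langle0|V|0\rangle$. Then $p(x):=a(x)^2$ is the probability that measuring $V|0\rangle$ in the computational basis gives only zeros. The circuit $V$ has $4D$ layers that couple sites, and it applies two encoding gates to each site.

We partition the sites into *cells* whose backward light cones through $V$ contain at most $w$ sites. We colour the cells with $\chi$ colours so that cells of equal colour have disjoint cones.

* On a lattice, use cubes of side $8D$, coloured by the parities of their $k$ indices. A cone extends at most $4D$ sites beyond its cube, so we can take $w=(16D)^k$ and $\chi=2^k$.
* With unrestricted gates, use single sites, so that $w=2^{4D}$. Each site lies in at most $2^{4D}$ cones. Each cone therefore meets at most $2^{8D}$ cones, including itself, and greedy colouring gives $\chi=2^{8D}$.

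With $d=2w$, both cases satisfy
$$
d\,\chi\log(2\chi)\le C\kappa_+.\tag{A2}
$$

Let $y_\alpha\in\{0,1\}$ indicate a non-zero outcome in cell $\alpha$, and put $Y=\sum_\alpha y_\alpha$. Thus $p=\Pr[Y=0]$.

In the expectation of a product of $j$ indicators, all gates outside their cones cancel. At most $jd$ encoding gates remain, and conjugation by each raises the trigonometric degree by at most one. Hence, for any real polynomial $\phi$ of degree at most $j$, the function $x\mapsto\mathbb E\,\phi(Y)$ is a real trigonometric polynomial of degree at most $jd$.

**Step 2: an exponential moment.** We use the colouring argument of Refs. [21, 22]. Suppose that $p(x)>0$. Let $Y_i$ be the sum of the indicators of colour $i$, and put $\pi_\alpha=\mathbb E\,y_\alpha$. Indicators of one colour are mutually independent, because their cones are disjoint and the input is a product state. Taking products over the cells of colour $i$,
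$$
\mathbb E\,2^{Y_i}=\prod_\alpha(1+\pi_\alpha)\le\prod_\alpha\frac1{1-\pi_\alpha}=\frac1{\Pr[Y_i=0]}\le\frac1p.
$$
With $\rho=2^{-1/\chi}$, Hölder's inequality gives
$$
\mathbb E\,\rho^{-Y}\le\prod_{i=1}^{\chi}\left(\mathbb E\,2^{Y_i}\right)^{1/\chi}\le\frac1p.\tag{A3}
$$

**Step 3: an expansion of $p$.** Consider
$$
G(z)=\frac{\rho-z}{\rho(1-\rho z)}.
$$
This function is analytic for $|z|<1/\rho$. It satisfies $G(0)=1$ and $G(\rho)=0$, and $|G|=1/\rho$ on the unit circle. For integers $Y\ge0$, write
$$
G(z)^Y=\sum_{j\ge0}\phi_j(Y)z^j.
$$
Since $G^Y=\sum_i\binom Yi(G-1)^i$ and $G-1$ vanishes at zero, $\phi_j$ is a real polynomial in $Y$ of degree at most $j$. Cauchy's estimate gives $|\phi_j(Y)|\le\rho^{-Y}$. Evaluating at $z=\rho$ gives
$$
\mathbf 1[Y=0]=\sum_{j\ge0}\rho^j\phi_j(Y).
$$
Put $u_j(x)=\rho^j\,\mathbb E\,\phi_j(Y)$. By Steps 1 and 2,
$$
p=\sum_{j\ge0}u_j,\qquad\deg u_j\le jd,\qquad|u_j(x)|\le\frac{\rho^j}{p(x)}\quad\text{whenever }p(x)>0.\tag{A4}
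$$
Since $Y\le n$, we also have $\|u_j\|_\infty\le\rho^{j-n}$. Bernstein's inequality $\|u_j'\|_\infty\le jd\,\|u_j\|_\infty$ then justifies differentiating the series term by term.

**Step 4: bands away from zero.** A non-constant real trigonometric polynomial $h$ of degree at most $m$ takes each value at most $2m$ times in a period. Changing variables on its intervals of monotonicity gives the following fact. If $h$ maps a measurable set $E\subset[0,2\pi)$ into an interval of length $\eta$, then
$$
\int_E|h'|\,dx\le2m\eta.\tag{A5}
$$

Let $0<\delta\le t\le1$, and set
$$
E=\{x:t\le|a(x)|\le t+\delta\},\qquad r=\chi\left\lceil\log(6\chi/\delta^4)\right\rceil.
$$
We have $r\ge\chi$ and $1-\rho\ge1/(2\chi)$, so
$$
\sum_{j>r}j\rho^j\le\rho^r(2\chi r+4\chi^2)\le6\chi r\rho^r\le r\delta^4.
$$
On $E$ we have $p\ge\delta^2$. Eq. (A4) therefore implies
$$
\sum_{j>r}j\sup_E|u_j|\le r\delta^2,\qquad\sum_{j>r}\sup_E|u_j|\le\delta^2.
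$$

The values of $p$ on $E$ lie in an interval of length $2t\delta+\delta^2\le3t\delta$. Those of the partial sum $\sum_{j\le r}u_j$ thus lie in an interval of length $5t\delta$. Apply Eq. (A5) to this partial sum, and separately to each remaining term:
$$
\int_E|p'|\,dx\le10\,rd\,t\delta+4\,rd\,\delta^2\le14\,rd\,t\delta.
$$
On $E$ we have $|p'|=2|a||a'|\ge2t|a'|$. Together with Eq. (A2), this yields
$$
\int_E|a'|\,dx\le7rd\,\delta\le C\kappa_+\,\delta\log(2/\delta).\tag{A6}
$$

**Step 5: arbitrary bands.** If $I$ has distance $t\ge\delta$ from zero, then either $t>1$ and $\{a\in I\}$ is empty, or Eq. (A6) proves Eq. (A1).

Otherwise $\{a\in I\}\subset\{|a|\le t_0\}$, where $t_0=\min(2\delta,1)$. The zero set of $a$ contributes nothing to the integral, since it is finite unless $a$ vanishes identically. Apply Eq. (A6) to the sets $\{2^{-i}t_0\le|a|\le2^{1-i}t_0\}$ for $i\ge1$ and sum:
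$$
\int_{\{a\in I\}}|a'|\,dx\le C\kappa_+\sum_{i\ge1}2^{-i}t_0\log\frac{2^{i+1}}{t_0}\le C\kappa_+\,t_0\log\frac2{t_0}.
$$
Since $\delta/2\le t_0\le2\delta$, Eq. (A1) follows. $\square$

## Appendix B: Proof of the frequency bounds

We prove the three parts of Corollary 2.

(a) By Section II A, $\cos(Kx_1)$ is realised with gain $2^{\lceil K/\ell\rceil}$. This is at most $B$ whenever $K\le\ell\lfloor\log B\rfloor$. The claim follows from Eq. (4).

(b) Fix $x_2,\dots,x_N$ so that the mean squared error in $x_1$ is at most $A^2/100$. Call a point *bad* if the error there exceeds $A/4$. By Markov's inequality, bad points occupy at most a fraction $0.16$ of the circle.

Divide the circle into $K$ periods, each containing one arc where $\cos(Kx_1)\ge1/2$ and one where $\cos(Kx_1)\le-1/2$. Every such arc occupies a fraction $1/(3K)$ of the circle, so at most $0.48K$ arcs are entirely bad. In at least $K/2$ periods, $f$ therefore takes both a value at least $A/4$ and a value at most $-A/4$.

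For $I=[-A/4,A/4]$, the left side of Eq. (6) is thus at least $(K/2)(A/2)$. Theorem 1 gives $K\le C\kappa_+\log(8B/A)$, which proves the claim because $B/A\ge2$.

(c) Apply Eq. (A1) with $I=[-1,1]$ to each product $P^{(t)}$ and sum. This gives $\int_0^{2\pi}|\partial_lf|\,dx_l\le C\kappa_+B$ for every $l$. Now integrate by parts in a coordinate with $|\omega_l|=\|\boldsymbol\omega\|_\infty$. $\square$

## Appendix C: Proof of universality at depth one

By rescaling $\beta$, we may assume $\|u\|_\infty=1$; the case $u=0$ is trivial. All Fourier coefficients of $u$ then have modulus at most one.

Choose a nearest-neighbour walk $\boldsymbol\omega_0,\dots,\boldsymbol\omega_n$ in $\mathbb Z^N$ as follows. Snake through $\{-K,\dots,K\}^N$ from one corner to another, and then go to the origin in $NK$ steps. If necessary, prepend one step to make $n$ even. Then $\boldsymbol\omega_n=0$, every frequency of $u$ occurs among $\boldsymbol\omega_0,\dots,\boldsymbol\omega_{n-1}$, and
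$$
n\le(2K+1)^N+NK\le2(2K+1)^N.
$$
For $j<n$, let $c_j$ be the Fourier coefficient of $u$ at $\boldsymbol\omega_j$ if this is the first visit to that point, and let $c_j=0$ otherwise.

Use the depth-one chain of Section II A with $\theta_j=(\boldsymbol\omega_{j-1}-\boldsymbol\omega_j)\cdot\boldsymbol x$. Regard $T_j(z_j,z_{j+1})$ as a matrix with column index $z_j$ and row index $z_{j+1}$, and take
$$
T_0=\frac1{\sqrt{1+|c_0|^2}}\begin{pmatrix}1\\c_0\end{pmatrix},\qquad T_j=\frac1{\sqrt{2+|c_j|^2}}\begin{pmatrix}1&0\\c_j&1\end{pmatrix}\quad(1\le j<n).
$$
These are unit vectors on their bonds. Since $n$ is even, bond $n$ consists of the last qubit and belongs to $W^{(2)}$. We omit its gate for the moment.

Projecting the first $n-1$ qubits onto zero leaves the last qubit, up to a global phase, in the unnormalised state
$$
\Delta_nT_{n-1}\cdots T_1\Delta_1T_0=\frac1{\sqrt{\mathcal N}}\begin{pmatrix}1\\\sum_{j<n}c_je^{i(\theta_{j+1}+\dots+\theta_n)}\end{pmatrix}=\frac1{\sqrt{\mathcal N}}\begin{pmatrix}1\\u(\boldsymbol x)\end{pmatrix}.
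$$
Here we used $\theta_{j+1}+\dots+\theta_n=\boldsymbol\omega_j\cdot\boldsymbol x$. The normalisation
$$
\mathcal N=(1+|c_0|^2)\prod_{j=1}^{n-1}(2+|c_j|^2)\le3^n
$$
does not depend on $\boldsymbol x$.

The expectation of $X$ in this vector is $2u(\boldsymbol x)/\mathcal N$. Place a Hadamard gate on bond $n$ and set $\beta=\mathcal N/2$. Then $f=u$.

The approximation statements of Theorem 3 follow because trigonometric polynomials are dense in $L_2$, and uniformly dense in the continuous periodic functions. $\square$

## Appendix D: Proof of the approximation rates

We use Jackson's theorem [23] in the following form. For every periodic $h\in C^s$ and every integer $K\ge1$, there is a real trigonometric polynomial $u$ of degree at most $K$ with
$$
\|h-u\|_\infty\le C_{N,s}K^{-s}\|h\|_{C^s}.
$$

### 1. The lower bound

There is a constant $0<c_0\le1$ such that $A\cos(Kx_1)\in\mathcal G_s$ for all integers $K\ge1$, where $A=c_0K^{-s}$. Take $K=\lceil C_0Q_+\rceil$ with $C_0\ge2$. Since $1\le Q_+\le(\kappa_+B)^2$,
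$$
\kappa_+\log(B/A)\le C(1+\log C_0)\,Q_+,
$$
with $C$ independent of $C_0$. For a sufficiently large constant $C_0$, the conclusion of Corollary 2(b) therefore fails. Every $f\in\mathcal F(D,B)$ then has $L_2$ distance more than $A/10\ge cQ_+^{-s}$ from this target.

### 2. The upper bound with an observable of norm one

Let $g\in\mathcal G_s$, and put $h=-\ln\frac{1+g}2$. This function takes values in $[\ln\frac43,\ln4]$, and its $C^s$ norm is bounded by a constant. For all $K$ above a constant, Jackson's theorem gives a polynomial $u$ of degree at most $K$ with
$$
\|u-h\|_\infty\le CK^{-s},\qquad\tfrac14\le u\le\tfrac32.
$$

*A positive expansion of $u$.* Let $J$ be the power of two with $8NK\le J<16NK$. Define
$$
F(\boldsymbol x)=\prod_{l=1}^N\ \prod_{j=0}^{\log J-1}\cos^2(2^{j-1}x_l)=\prod_{l=1}^N\frac1J\sum_{|\omega|<J}\Bigl(1-\frac{|\omega|}J\Bigr)e^{i\omega x_l}.\tag{D1}
$$
Both expressions equal $\prod_l\bigl|J^{-1}\sum_{\nu=0}^{J-1}e^{i\nu x_l}\bigr|^2$. Let $v$ be the real trigonometric polynomial with coefficients
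$$
\hat v(\boldsymbol\omega)=\hat u(\boldsymbol\omega)\prod_l(1-|\omega_l|/J)^{-1}.
$$

For $|\omega|\le K$, the Fourier series of the triangular wave gives
$$
|\omega|=\frac K2-\frac{4K}{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi j\omega/K)}{j^2}.
$$
On polynomials of degree at most $K$, multiplying the coefficients by $|\omega_l|$ is therefore a combination of translations with total absolute weight $K$. This operation has norm at most $K$ for the uniform norm. Expanding each factor $(1-|\omega_l|/J)^{-1}$ as a geometric series gives
$$
\|v-u\|_\infty\le\bigl((1-K/J)^{-N}-1\bigr)\|u\|_\infty\le\tfrac17\cdot\tfrac32<\tfrac14.
$$
Hence $0\le v\le2$.

Let $\boldsymbol\xi$ range over the uniform grid with $2J$ points in each coordinate. Averaging over this grid integrates polynomials of degree below $2J$ exactly. Applying this to $\boldsymbol\xi\mapsto v(\boldsymbol\xi)F(\boldsymbol x-\boldsymbol\xi)$ and using Eq. (D1), we obtain
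$$
u(\boldsymbol x)=\sum_{\boldsymbol\xi}t_{\boldsymbol\xi}(\boldsymbol x),\qquad t_{\boldsymbol\xi}(\boldsymbol x)=2^{-N}v(\boldsymbol\xi)\,F(\boldsymbol x-\boldsymbol\xi)\in[0,1].\tag{D2}
$$

*A circuit for one term.* For every $l$ and every $0\le j<\log J$, use a register of $2^j$ qubits encoding $x_l$, as in Section II A. Prepare its root in $|+\rangle$. After the encoding and the uncopying, apply $\operatorname{diag}(1,e^{-i2^j\xi_l})$ and a Hadamard gate to the root. The root is then zero with probability $\cos^2(2^{j-1}(x_l-\xi_l))$. All roots are zero with probability $F(\boldsymbol x-\boldsymbol\xi)$.

Compute this event reversibly, using helper qubits. Put $R=\lceil K^s\rceil$. Conditioned on the event, rotate a *flag* qubit so that it reads one with probability $2^{-N}v(\boldsymbol\xi)/R$. Overall, the flag reads one with probability $t_{\boldsymbol\xi}(\boldsymbol x)/R$. The helpers and the flag are in $|0\rangle$ during the encoding, so their encoding gates contribute only a global phase.

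With unrestricted gates, a binary tree computes the event, and each block has depth $\log J+O(\log(N\log J))$.

On a lattice, arrange the registers in a row of cubes of sides $\lceil2^{j/k}\rceil$, with one helper after each cube. The row has length $O(NJ^{1/k})$. Moving along the row, store in each helper whether all roots so far are zero. Each update is a gate on at most three qubits, which swaps implement in depth proportional to the side of the current cube. Each block therefore has depth $O(NJ^{1/k})$.

In both settings, once $D$ exceeds a constant, we can choose $K$ with $c\kappa_-\le K\le\kappa_-$.

*Combining the terms.* Run $R$ disjoint copies of this circuit for every $\boldsymbol\xi$, and let $\Pi$ project all flags onto zero. This takes $O(K^{N+1+s})$ qubits and no additional depth. By independence,
$$
\langle\Pi\rangle=\prod_{\boldsymbol\xi}(1-t_{\boldsymbol\xi}/R)^R.
$$
For $t\ge0$ we have $|e^{-t}-(1-t)|\le t^2/2$. Comparing the products factor by factor and using Eq. (D2),
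$$
\bigl|\langle\Pi\rangle-e^{-u}\bigr|\le\sum_{\boldsymbol\xi}\frac{t_{\boldsymbol\xi}^2}{2R}\le\frac u{2R}\le K^{-s}.
$$
Since $g=2e^{-h}-1$, the model $f=\langle2\Pi-\mathbb 1\rangle$ satisfies
$$
\|f-g\|_\infty\le C\kappa_-^{-s}.\tag{D3}
$$
For the finitely many smaller depths, one flag in the state $|+\rangle$ gives $f=0$, and Eq. (D3) holds after enlarging $C$. This proves the second statement of Theorem 4.

### 3. The upper bound at large gain

Fix $\ell$ as in Eq. (4), and let $K\ge1$ be an integer. There is a polynomial $u$ of degree at most $K$ with $\|u-g\|_\infty\le CK^{-s}$ and $\|u\|_\infty\le1$. Indeed, take Jackson's polynomial if its error is at most $1/2$, and take zero otherwise. Write
$$
u(\boldsymbol x)=\bar u+\sum_{\boldsymbol\omega\in\Omega}A_{\boldsymbol\omega}\cos(\boldsymbol\omega\cdot\boldsymbol x+\varphi_{\boldsymbol\omega}),\qquad0\le A_{\boldsymbol\omega}\le2,\quad|\Omega|\le(3K)^N,
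$$
where $\bar u$ is the mean of $u$ and $0\notin\Omega$. Each $\boldsymbol\omega$ is a sum of $m_{\boldsymbol\omega}\le m:=N\lceil K/\ell\rceil$ coordinate steps of size at most $\ell$. Set
$$
\sigma=\frac1{10N(3K)^{2N+s}},\qquad\gamma=\sigma^{m+1},\qquad\tau_{\boldsymbol\omega}=\left(\frac{\gamma A_{\boldsymbol\omega}}2\right)^{1/(m_{\boldsymbol\omega}+1)}\le\sigma.
$$

Run one chain from Section II A for each $\boldsymbol\omega$, on disjoint qubits and with parameters $\tau_{\boldsymbol\omega}$ and $\varphi_{\boldsymbol\omega}$. By Eq. (5), all qubits read zero with probability
$$
p(\boldsymbol x)=\lambda\prod_{\boldsymbol\omega\in\Omega}(1+\eta_{\boldsymbol\omega}),\qquad\eta_{\boldsymbol\omega}=\gamma A_{\boldsymbol\omega}\cos(\boldsymbol\omega\cdot\boldsymbol x+\varphi_{\boldsymbol\omega})+\frac{\gamma^2A_{\boldsymbol\omega}^2}4.
$$
The prefactor is independent of $\boldsymbol x$ and satisfies
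$$
\lambda=\prod_{\boldsymbol\omega}(1+\tau_{\boldsymbol\omega}^2)^{-(m_{\boldsymbol\omega}+1)}\ge e^{-|\Omega|(m+1)\sigma^2}\ge\tfrac12.
$$

We have $|\eta_{\boldsymbol\omega}|\le3\gamma$ and $3|\Omega|\gamma\le1$. Since $e^t-1-t\le t^2$ on $[0,1]$, the terms of order two and higher in $\prod(1+\eta_{\boldsymbol\omega})$ sum to at most $9|\Omega|^2\gamma^2$ in absolute value. Also, $\sum_{\boldsymbol\omega}\eta_{\boldsymbol\omega}$ differs from $\gamma(u-\bar u)$ by at most $|\Omega|\gamma^2$. The model
$$
f=\bar u-\frac1\gamma+\frac{p}{\lambda\gamma}
$$
therefore satisfies $\|f-u\|_\infty\le10|\Omega|^2\gamma\le K^{-s}$. Its observable has the form (2), with gain $\beta=1/(\lambda\gamma)$, and
$$
\log\beta\le1+(m+1)\log(1/\sigma)\le C_1\lceil K/\ell\rceil\log(2K)\tag{D4}
$$
for a constant $C_1\ge1$.

It remains to choose $K$. Put $\Lambda=\log B/\log(2Q_-)$. Since $\kappa_-\le Q_-$,
$$
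\frac{Q_-}{\log(2Q_-)}\le\kappa_-(1+\Lambda).\tag{D5}
$$
If $\Lambda<C_1$, the upper bound in Eq. (7) follows from Eqs. (D3) and (D5).

Otherwise, take $K=\ell\lfloor\Lambda/C_1\rfloor$. Then $K\le\kappa_-\log B\le Q_-$, so Eq. (D4) gives $\log\beta\le\Lambda\log(2Q_-)=\log B$. Hence $f\in\mathcal F(D,B)$. Moreover, $K\ge c\kappa_-(1+\Lambda)$ and $\|f-g\|_\infty\le CK^{-s}$. By Eq. (D5), this proves the upper bound in Eq. (7) and completes the proof of Theorem 4. $\square$
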